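# A Short Proof of the Optimal Bid for Learning in an Auction Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the model of Hummel and McAfee (2016), in which an auctioneer who discounts the future learns the click-through rate of an ad that faces random competition. Their main theorem says that the efficient bid exceeds the ad's expected value by an explicit term of order $1/k^2$, where $k$ is the number of past impressions. We give a short proof by writing down an approximate value function and checking that it nearly solves the Bellman equation. The proof needs no central limit theorem, no finite-horizon approximation, and no smoothness of the value function, and it holds under weaker assumptions. The same method gives the $1/k^4$ gain from active exploration with its exact constant.

**Keywords:** Auctions, Dynamic programming, Explore/exploit, Online advertising

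## 1. Introduction

An auctioneer who displays a new ad obtains both the value of the impression and some information about how often the ad is clicked. It may therefore pay to rank the ad above its expected eCPM (expected cost per thousand impressions). But when competing bids vary from one auction to the next, the ad sometimes wins without help, and this reduces the need to promote it.

Hummel and McAfee (2016) determined how much help the ad should get. Suppose it has been shown $k$ times, and its eCPM has posterior mean $\bar x$ and posterior variance close to $s^2(\bar x)/k$. If the highest competing bid has density $f$ and the discount factor is $\delta$, then the optimal bid is

$$
\bar x+\frac{\delta\, s^2(\bar x)f(\bar x)}{2(1-\delta)\,k(k+1)}+o(k^{-2}).
$$

This is their main result (their Theorems 3 and 7). They deduce that active exploration improves on greedy bidding by an amount of order $k^{-4}$ (their Theorems 18 and 19).

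The difficulty is that the extra term is a difference between values of a dynamic program. These values are of order $1/k$, and they must be controlled to within $o(k^{-2})$. The original proof first expands the one-period loss to fourth order using the Bayesian central limit theorem, and then finds the order and leading term of the value function. It next shows by induction that the finite-horizon value functions are twice differentiable, and passes to the infinite horizon to get a preliminary bound on the bid. Finally, it uses that bound to produce a second term of the value function.

This paper gives a proof with none of these steps. The term that requires the fourth-order expansion is the expected payoff of a fully informed auctioneer. That term is a martingale, so it cancels from the bid if it is left unexpanded. Keeping it intact, we can write down a function that solves the Bellman equation up to $o(k^{-2})$, and checking this takes one second-order Taylor expansion. Discounting then forces the true value function to agree with it to the same accuracy. The only outside results used are elementary probability and the basic theorem of discounted dynamic programming.

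The closest work is that of Hummel and McAfee (2016) and its conference version (Hummel and McAfee, 2014). The model, the Bellman equation, and the formulas proved here are theirs, and we know of no proof by other authors. Our contribution is the argument and the weaker hypotheses. The value of learning in ad auctions was studied earlier by Li et al. (2010).

There is also related work on bandits with covariates, since the competing bid acts as a covariate. Woodroofe (1979) and Sarkar (1991) show that myopic rules are asymptotically optimal as the discount factor tends to one, and Goldenshluger and Zeevi (2009) study a minimax version of that problem. Here the discount factor is fixed. Closer in method are Cohen and Treetanthiploet (2020), who expand an entropy-regularized bandit problem for small posterior uncertainty.

Finally, our tools are classical. Bounding the error of a trial value function by its Bellman residual is a standard use of contraction (Blackwell, 1965; Denardo, 1967). The identity we use to compare bidding rules is the one-step form of the performance difference lemma (Kakade and Langford, 2002).

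## 2. The Model

In each period an ad competes for one slot in a second-price auction. Whenever it is shown, it is clicked independently with a fixed unknown probability $x$. We choose the unit of money so that its eCPM is also $x$. The auctioneer submits a bid $z$ for the ad, which is shown if $z$ exceeds the highest competing eCPM. The latter is nonnegative, independent of everything else, and drawn afresh each period from a distribution $F$ with finite mean and a density $f$ that is continuous on $(0,1)$. The auctioneer maximizes the expected total value of the ads shown, discounted by $\delta\in(0,1)$.

The *state* consists of the number $k$ of impressions and the number of clicks so far. We assume the prior on $x$ is not concentrated on $\{0,1\}$, since otherwise one impression reveals $x$. Expectations are conditional on the current state, and $\bar x$ and $\sigma^2$ denote the posterior mean and variance of $x$. Following Hummel and McAfee, we assume

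$$
\sigma^2=\frac{s^2(\bar x)}{k}+\frac{h(\bar x)}{k^2}+o(k^{-2}), \tag{1}
$$

where $s^2$ is continuously differentiable and $h$ is continuous. For example, a beta prior with parameters $\alpha,\beta$ has $\sigma^2=\bar x(1-\bar x)/(k+\alpha+\beta+1)$. They also require $h$ to be continuously differentiable and $f$ to be twice differentiable, which our main theorem does not need.

Only finitely many values of $\bar x$ are possible for each $k$, so we specify what "large $k$" means. Fix any $\xi\in(0,1)$ that $\bar x$ can approach as $k$ grows. **All limits and all $O$ and $o$ terms, including the one in (1), refer to states with $k\to\infty$ and $\bar x\to\xi$.** Nothing is assumed about the variance away from $\xi$. If (1) holds at every point of a compact subinterval of $(0,1)$, then by compactness the main theorem holds uniformly there.

For a function $W$ of the state, let $W_+$ be its random value after one more impression, and put

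$$
\Delta W=E[W_+]-W.
$$

Let $\langle W\rangle$ be the largest value of $|W|$ among the current state and its two successors.

## 3. Preliminaries

Let $G(z)=\int_0^zF(y)\,dy$, which is the one-period surplus created by an ad of known value $z$. The function $G$ is 1-Lipschitz. Bidding $z$ for an ad of value $x$ misallocates the slot when the competing eCPM lies between $z$ and $x$, so the efficiency loss is

$$
\ell(z,x)=\int_z^x(x-y)f(y)\,dy=G(x)-G(z)-(x-z)F(z). \tag{2}
$$

This expression is nonnegative for all real arguments and vanishes when they are equal. Since $f$ is continuous,

$$
\ell(a,b)=\left(\tfrac12f(\xi)+o(1)\right)(b-a)^2\qquad\text{as } a,b\to\xi. \tag{3}
$$

Let $M=E[G(x)]$, the expected surplus under full information. By iterated expectations,

$$
\Delta\bar x=0\qquad\text{and}\qquad\Delta M=0.
$$

We need two lemmas, which are proved in Appendix A along with the later results. The first measures how far one impression moves the estimate.

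**Lemma 1** *Whether or not the ad is clicked, $\bar x_+-\bar x=O(1/k)$. Moreover, $E[(\bar x_+-\bar x)^2]=s^2(\xi)/k^2+o(k^{-2})$.*

In particular $\bar x_+\to\xi$, so every asymptotic estimate also applies at the two successor states. The second lemma says that, under discounting, small one-period errors add up to a small total error.

**Lemma 2** *Let $p>0$, and let $w$ be a bounded function of the state with $|w|\le\delta\langle w\rangle+o(k^{-p})$. Then $w=o(k^{-p})$.*

## 4. Dynamic Programming Problem

Take the reward in each period to be $-\ell(z,x)$, and let $V$ be the optimal expected discounted reward. In the notation of Hummel and McAfee, $V$ is $V_k(\bar x)$ and $\Delta V$ is $E_{\bar x'}[V_{k+1}(\bar x')]-V_k(\bar x)$.

A bid of $z$ wins with probability $F(z)$, and the state changes only after a win. We allow negative bids, which are equivalent to zero. The payoff from bidding $z$ with continuation value $W$ is

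$$
T_zW=-E[\ell(z,x)]+\delta\big(F(z)E[W_+]+(1-F(z))W\big). \tag{4}
$$

Put $TW=\sup_zT_zW$. The state space is countable, and the rewards are bounded because $F$ has finite mean. The basic theorem of discounted dynamic programming (Blackwell, 1965; Puterman, 1994, Chapter 6) therefore gives three facts. The function $V$ is the unique bounded solution of $V=TV$. The value $V^z$ of a bidding rule $z$, meaning a bid for each state, is the unique bounded solution of $V^z=T_zV^z$. Any rule with $T_zV=TV$ is optimal.

In this model the supremum has a closed form.

**Lemma 3** *For all bounded $W$ and $\tilde W$,*

$$
TW=G(\bar x+\delta\Delta W)-M+\delta W,\qquad T_zW=TW-\ell(z,\bar x+\delta\Delta W),
$$

*and $|TW-T\tilde W|\le\delta\langle W-\tilde W\rangle$. In particular, the bid $z^*=\bar x+\delta\Delta V$ is optimal.*

Finding the optimal bid thus reduces to estimating $\Delta V$.

## 5. Value of Learning for Large Numbers of Impressions

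Define

$$
v(\bar x)=\frac{s^2(\bar x)f(\bar x)}{2(1-\delta)}.
$$

The main theorem combines Theorems 3 and 7 of Hummel and McAfee (2016).

**Theorem 4** *For large $k$,*

$$
\Delta V=\frac{v(\bar x)}{k(k+1)}+o(k^{-2}),
$$

*and so the optimal bid satisfies*

$$
z^*=\bar x+\frac{\delta\,s^2(\bar x)f(\bar x)}{2(1-\delta)\,k(k+1)}+o(k^{-2}).
$$

To see where the proof comes from, note that Lemma 3 turns $V=TV$ into

$$
V=\frac{G(z^*)-M}{1-\delta}. \tag{5}
$$

A guess for the bid therefore supplies a guess for the value. When we apply $\Delta$ to that guess, $M$ drops out. A bonus proportional to $k^{-2}$ changes by only $O(k^{-3})$ per impression, so it is negligible as well. What remains is the curvature of $G$ multiplied by half the variance in Lemma 1, and this reproduces the guessed bid.

The same calculation with no bonus gives $\Delta U=v(\bar x)/(k(k+1))+o(k^{-2})$ for $U=(G(\bar x)-M)/(1-\delta)$, the value when learning stops. This is Hummel and McAfee's Theorem 14 on knowledge gradients.

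The size of $V$ itself (their Theorem 6) was a step in the original proof. We do not need it, but it can be recovered afterwards.

**Theorem 5** *Suppose $f$ is twice differentiable. Then $V=-v(\bar x)/k+O(k^{-2})$ along states with $\bar x=\xi$. If $f''$ is bounded near $\xi$, the same holds along all states with $\bar x\to\xi$.*

## 6. Weaker Assumptions on the Variance

Hummel and McAfee (2016, footnote 4) use the second-order term in (1) to pass from the order of the value of learning to its exact form. In our proof of Theorem 4, assumption (1) enters only through Lemma 1. A slightly longer proof of that lemma removes the second-order assumption altogether.

**Theorem 6** *Lemma 1 and Theorem 4 remain true if (1) is replaced by $\sigma^2=s^2(\bar x)/k+o(1/k)$ with $s^2$ continuous.*

The results of the next section also hold under this weaker assumption, with the same proofs.

## 7. Performance Guarantees

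We now ask what the auctioneer loses by departing from the optimal bid. The loss is quadratic in the departure.

**Theorem 7** *Let $z$ be a bidding rule with $k^q(z-z^*)\to d$ for some $q>0$ and some real $d$. Then*

$$
V-V^z=\frac{f(\xi)\,d^2}{2(1-\delta)\,k^{2q}}+o(k^{-2q}).
$$

The *greedy* rule bids $\bar x$. The *approximately optimal* rule bids $\bar x+\delta v(\bar x)/(k(k+1))$ for $k\ge1$. By Theorem 4 both rules have $q=2$, with $d=-\delta v(\xi)$ for the first and $d=0$ for the second. Substituting these values gives Theorems 18 and 19 of Hummel and McAfee.

**Corollary 8** *The value of the approximately optimal rule is $V-o(k^{-4})$. It exceeds the value of the greedy rule by*

$$
\frac{\delta^2s^4(\bar x)f^3(\bar x)}{8(1-\delta)^3k^4}+o(k^{-4}).
$$

Thus, when $s^2(\xi)f(\xi)>0$, the approximately optimal rule captures all but a vanishing fraction of the available gain. Theorem 7 also covers larger bonuses. If $f(\xi)>0$, a bonus $c/k^\alpha$ with $c\ne0$ and $0<\alpha<2$ loses an amount of order $k^{-2\alpha}$, so it is eventually worse than no bonus.

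## 8. Conclusion

The formula for the optimal bid rests on three facts: the full-information payoff is a martingale, one impression moves the posterior mean with variance about $s^2/k^2$, and the Bellman operator is a contraction. Together they give the value of learning and the gain from exploration, with exact constants. We have not addressed Hummel and McAfee's extensions to several uncertain ads or their results for small numbers of impressions.

## Appendix A. Proofs of Theorems

The first four proofs make up the whole proof of the main theorem.

**Proof of Lemma 1:** A click has probability $\bar x$ and reweights the posterior by $x/\bar x$. The absence of a click reweights it by $(1-x)/(1-\bar x)$. In the two cases,

$$
\bar x_+-\bar x=\frac{\sigma^2}{\bar x}\qquad\text{and}\qquad \bar x_+-\bar x=-\frac{\sigma^2}{1-\bar x}. \tag{6}
$$

Both steps are $O(1/k)$, so (1) also applies at the successor states. The step has mean zero and $s^2$ is continuously differentiable, so $E[s^2(\bar x_+)]=s^2(\bar x)+o(1/k)$. By continuity, $E[h(\bar x_+)]=h(\bar x)+o(1)$. The law of total variance and (1) now give

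$$
E[(\bar x_+-\bar x)^2]=\sigma^2-E[\sigma_+^2]=\frac{s^2(\bar x)}{k}-\frac{s^2(\bar x)}{k+1}+o(k^{-2})=\frac{s^2(\xi)}{k^2}+o(k^{-2}).\qquad\blacksquare
$$

**Proof of Lemma 2:** Fix $\varepsilon>0$. By the hypothesis and Lemma 1, there are $\eta,C,K>0$ such that

$$
|w|\le\delta\langle w\rangle+\varepsilon k^{-p}\qquad\text{and}\qquad|\bar x_+-\bar x|\le C/k
$$

throughout the region where $k\ge K$ and $|\bar x-\xi|\le2\eta$.

Take a state with $k\ge K$ and $|\bar x-\xi|\le\eta$. Let $m_j$ be the largest value of $|w|$ among states reachable from it in at most $j$ further impressions. For $j\le n=\lfloor\eta k/C\rfloor$, these states all lie in the region, so $m_j\le\delta m_{j+1}+\varepsilon k^{-p}$. Hence

$$
|w|=m_0\le\frac{\varepsilon k^{-p}}{1-\delta}+\delta^n\sup|w|.
$$

The last term is exponentially small in $k$, and $\varepsilon$ is arbitrary. ∎

**Proof of Lemma 3:** Put $y=\bar x+\delta\Delta W$. By (2) and (4),

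$$
T_zW=G(z)+(y-z)F(z)-M+\delta W=G(y)-\ell(z,y)-M+\delta W.
$$

Since $\ell(z,y)\ge0$ with equality at $z=y$, both formulas follow, as does the optimality of $z^*$. Also, (4) gives $|T_zW-T_z\tilde W|\le\delta\langle W-\tilde W\rangle$ for every $z$, so the suprema over $z$ differ by at most the same amount. ∎

**Proof of Theorem 4:** Define the bounded functions

$$
\hat z=\bar x+\frac{\delta v(\xi)}{(k+1)^2},\qquad \hat V=\frac{G(\hat z)-M}{1-\delta}.
$$

We first compute $\Delta\hat V$. The increment $\hat z_+-\hat z$ equals $\bar x_+-\bar x+O(k^{-3})$. Its mean is therefore $O(k^{-3})$, and by Lemma 1 its second moment is $s^2(\xi)/k^2+o(k^{-2})$. Using $\Delta M=0$, (2), and (3), we obtain

$$
\Delta\hat V=\frac{F(\hat z)\,E[\hat z_+-\hat z]+E[\ell(\hat z,\hat z_+)]}{1-\delta}=\frac{v(\xi)}{k^2}+o(k^{-2}). \tag{7}
$$

Thus $\bar x+\delta\Delta\hat V=\hat z+o(k^{-2})$. Since $G$ is 1-Lipschitz, Lemma 3 gives

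$$
T\hat V-\hat V=G(\bar x+\delta\Delta\hat V)-G(\hat z)=o(k^{-2}).
$$

Because $V=TV$, it follows that

$$
|V-\hat V|\le|TV-T\hat V|+|T\hat V-\hat V|\le\delta\langle V-\hat V\rangle+o(k^{-2}).
$$

By Lemma 2, $V-\hat V=o(k^{-2})$. This estimate also applies at the successor states, so (7) holds with $V$ in place of $\hat V$. Finally, $v$ is continuous, so $v(\xi)/k^2=v(\bar x)/(k(k+1))+o(k^{-2})$. The formula for the bid follows from $z^*=\bar x+\delta\Delta V$. ∎

**Proof of Theorem 5:** By (5) and Theorem 4, $(1-\delta)V=G(\bar x)-M+O(k^{-2})$. Under either hypothesis, $G(x)$ differs from its cubic Taylor polynomial at $\bar x$ by $O((x-\bar x)^4)$, uniformly for $x\in[0,1]$. This follows from Taylor's theorem for $x$ near $\xi$, and from boundedness elsewhere. Writing $\mu_j=E[(x-\bar x)^j]$, we get

$$
M-G(\bar x)=\tfrac12f(\bar x)\sigma^2+O(|\mu_3|+\mu_4).
$$

By (1), it suffices to show that $\mu_3$ and $\mu_4$ are $O(k^{-2})$.

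Let the subscript $c$ denote the state after a click, and put $e=\bar x_c-\bar x=O(1/k)$. A click reweights the posterior by $x/\bar x$, so the expectation of $(x-\bar x)^j$ after a click is $\mu_j+\mu_{j+1}/\bar x$. Taking $j=2$ and $j=3$ gives

$$
\frac{\mu_3}{\bar x}=\sigma_c^2-\sigma^2+e^2,\qquad \frac{\mu_4}{\bar x}=\mu_{3,c}-\mu_3+3e\sigma_c^2+e^3.
$$

By (1), $\sigma_c^2-\sigma^2=O(k^{-2})$, so the first identity gives $\mu_3=O(k^{-2})$. The same bound then holds for $\mu_{3,c}$, and the second identity gives $\mu_4=O(k^{-2})$. ∎

**Proof of Theorem 6:** It suffices to prove Lemma 1. Put $\tau^2=E[(\bar x_+-\bar x)^2]$. Equation (6) still gives steps of size $O(1/k)$. It also gives $\tau^2=\sigma^4/(\bar x(1-\bar x))$, so $k^2\tau^2$ has a finite limit $t$. We must show that $t=s^2(\xi)$.

Starting from a state with $k$ impressions, show the ad repeatedly, and index the resulting states by their impression count $j$. Let $N$ be the first $j\ge k$ at which $j=2k$ or $|\bar x_j-\bar x|>k^{-1/4}$. For $k\le j\le N$ we have $|\bar x_j-\bar x|\le k^{-1/4}+O(1/k)$. Hence $j\sigma_j^2\to s^2(\xi)$ and $j^2\tau_j^2\to t$ uniformly over these states. The law of total variance and the orthogonality of martingale increments give

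$$
\sigma^2-E[\sigma_N^2]=E[(\bar x_N-\bar x)^2]=E\Big[\sum_{j=k}^{N-1}\tau_j^2\Big]. \tag{8}
$$

By Chebyshev's inequality, $P(N<2k)\le k^{1/2}\sigma^2\to0$. The variables $k\sigma_N^2$ and $k\sum_{j=k}^{N-1}\tau_j^2$ are uniformly bounded, and on the event $N=2k$ they tend uniformly to $s^2(\xi)/2$ and $t/2$. Multiplying (8) by $k$ and taking limits gives $s^2(\xi)-s^2(\xi)/2=t/2$. ∎

**Proof of Theorem 7:** Put $R=V-V^z=(TV-T_zV)+(T_zV-T_zV^z)$. By Lemma 3 and (4),

$$
R=\ell(z,z^*)+\delta\big(F(z)E[R_+]+(1-F(z))R\big). \tag{9}
$$

Let $\hat R=f(\xi)d^2/\big(2(1-\delta)(k+1)^{2q}\big)$. Both $z$ and $z^*$ tend to $\xi$, so (3) gives $\ell(z,z^*)=(1-\delta)\hat R+o(k^{-2q})$. Also $\hat R_+=\hat R+o(k^{-2q})$. Thus $\hat R$ satisfies (9) up to an error $o(k^{-2q})$. Subtracting gives

$$
|R-\hat R|\le\delta\langle R-\hat R\rangle+o(k^{-2q}),
$$

and Lemma 2 yields $R=\hat R+o(k^{-2q})$. ∎
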